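\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Suppressing compliance without negative thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When behavior responds to classification, the most accurate classifier can be a \textit{negative threshold} rule, which discourages compliance by rewarding bad signals. I ask whether banning such rules protects a person who is classified more than once. It does not. An algorithm with memory can use a positive threshold in every period and raise it after good signals. With $T$ decisions, small stakes $r$ per decision, and $rT$ bounded, I show that a linear \textit{ratchet} of this kind is optimal to first order among all algorithms. If the Bayes rule has a higher error rate on compliers than on noncompliers, there is an explicit constant $R^*$ such that optimal algorithms raise compliance when $rT<R^*$ and lower it when $rT>R^*$. In long relationships the drop is of order $\sqrt r$, although all but a vanishing fraction of decisions agree with one fixed threshold on a correctly calibrated score.
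\end{abstract}

\section{Introduction}

Lenders, tax authorities and online platforms classify the same people many times, and they keep records. A person deciding how to behave today must therefore consider both today's decision and the standard that will be applied tomorrow. An auditor who examines decisions one at a time sees only the first of these incentives.

The dependence of data on the classifier is the subject of strategic classification \citep{Hardt16} and performative prediction \citep{Perdomo20}. I study the case in which true behavior responds \citep{Jung20,Kim23}. In this setting \citet{Penn25} showed that the most accurate classifier may reward exactly those people who are least likely to have complied, because driving compliance down makes behavior easier to predict. That paper is subsumed by \citet{PP26a}, who allow general linear objectives, many behaviors and quotas. An earlier version of their article gives conditions on the objective that exclude negative thresholds \citep{PP25}. In all of this work the individual is classified once.

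With one decision, the harm has a simple remedy. A regulator can require \textit{score monotonicity}, so that stronger evidence of compliance never lowers the chance of a reward. Compliance is then at least as high as it would be without classification, a property that \citet{PP26b} call \textit{aligned incentives}. I ask whether this remedy survives when the algorithm has a memory. I find that it fails, and that memory makes the suppression of compliance optimal in environments where a one-time classifier would encourage compliance.

Work on repeated strategic classification has mainly used the future to encourage effort \citep{Harris21,Huang26}. The ideas I draw on come largely from contract theory. It is well known that raising standards after good performance discourages effort \citep{Weitzman80}, and this ``ratchet effect'' is usually attributed to an inability to commit \citep{FGT85}. Here the algorithm can commit, has nothing to learn about the individual, and chooses a ratchet because it discourages effort. Linear aggregation of signals recalls \citet{HM87}. The monitoring scheme I use for long relationships adapts \citet{Radner81}. \citet{SW23} bound incentives using $\chi^2$-informativeness and the variance of continuation payoffs, and both quantities appear below. The exponential change of variable in my first proof is a discrete version of a device used for quadratic backward equations \citep{Kob00}.

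\medskip\noindent\textbf{Contributions}
\begin{enumerate}
\item I solve the repeated classification problem to first order at low stakes, and find the critical horizon beyond which optimal algorithms suppress compliance, with or without a ban on negative thresholds (Theorem~\ref{main}).
\item For arbitrary stakes, I characterize optimal accuracy in long relationships and show that the ban costs the algorithm nothing in the limit. At low stakes the long-run change in compliance obeys a square-root law (Theorem~\ref{long}).
\item I show that a stricter requirement, exact monotonicity across people with different records, restores protection at low stakes but can fail at high stakes with only two periods (Proposition~\ref{audit}).
\end{enumerate}

\subsection*{The model and main result}

The stage game is that of \citet{Penn25}, played in periods $t=1,\dots,T$. The individual complies ($\beta_t=1$) or does not ($\beta_t=0$). Compliance costs $\gamma_t$, drawn independently in each period from a CDF $H$ with a finite mean and a positive, continuously differentiable density. Write $\pi_0=H(0)$ for the \textit{sincere prevalence}, and let $h=H'(0)$.

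Behavior generates a signal $x_t\sim f_{\beta_t}$. The densities $f_0,f_1$ are continuous and positive on $\mathbf R$, and $f_1/f_0$ is strictly increasing. For a prevalence $\pi$, define
\[
f_\pi=\pi f_1+(1-\pi)f_0,\qquad s(\pi,x)=\frac{\pi f_1(x)}{f_\pi(x)},\qquad \ell_\pi(x)=\frac{f_1(x)-f_0(x)}{f_\pi(x)}=\frac{s(\pi,x)-\pi}{\pi(1-\pi)}.
\]
I assume that when $x\sim f_{\pi_0}$, the \textit{score} $s(\pi_0,x)$ has a bounded density that is continuous at $1/2$, with value $g>0$ there. By a change of variable, $\log(f_1/f_0)$ then has a bounded density under both behaviors. Normal signals with a common variance satisfy these assumptions.

A \textit{rule} is a measurable $\delta:\mathbf R\to[0,1]$, giving the probability of the good decision $d=1$. Positive threshold rules are those of the form $\one\{x\ge\tau\}$ with $\tau\in[-\infty,\infty]$. The \textit{record} $\omega_t=(x_1,d_1,\dots,x_{t-1},d_{t-1})$ is seen by both players. An \textit{algorithm} measurably assigns a rule $\delta_t$ to every record. Play unfolds as follows:
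\begin{enumerate}
\item The algorithm is publicly committed to.
\item In each period the individual privately learns $\gamma_t$ and chooses $\beta_t$.
\item The signal $x_t$ is drawn, $d_t=1$ with probability $\delta_t(x_t)$, and the record is updated.
\end{enumerate}
The reward probability, incentive and accuracy of a rule are
\[
p(\pi,\delta)=\int\delta f_\pi,\qquad \Delta_\delta=\int\delta\,(f_1-f_0),\qquad a(\pi,\delta)=\pi p(1,\delta)+(1-\pi)(1-p(0,\delta)).
\]

\medskip\noindent\textbf{Payoff to individual}

\noindent The individual maximizes $\E\sum_t(rd_t-\gamma_t\beta_t)$, where $r>0$. The cheapest way to comply with probability $\pi$ is to do so when $\gamma_t\le H^{-1}(\pi)$. Relative to sincere behavior, this costs
\[
L(\pi)=\int_{\pi_0}^{\pi}H^{-1}(q)\,dq .
\]
The function $L$ is convex and continuous on $[0,1]$, is positive except at $\pi_0$, and satisfies $L(\pi)\sim(\pi-\pi_0)^2/(2h)$ as $\pi\to\pi_0$. Up to a constant, the stage payoff is $v(\pi,\delta)=rp(\pi,\delta)-L(\pi)$.

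Because costs are independent over time, the individual's continuation value $W_t$ depends only on the record. Backward induction from $W_{T+1}=0$ shows that the individual complies with probability $\pi_t=H(c_t)$, where $c_t$ is the amount by which complying raises the expectation of $rd_t+W_{t+1}$. Writing $\E_t$ for expectation given $\omega_t$,
\begin{equation}\label{behavior}
c_t=\E_t\big[\ell_{\pi_t}(x_t)\,(rd_t+W_{t+1})\big],\qquad W_t=\E_t\sum_{k\ge t}v(\pi_k,\delta_k)\in[0,\,r(T-t+1)].
\end{equation}
The lower bound on $W_t$ holds because sincere behavior is always available. The probability of compliance given everything the algorithm has seen is $s_t=s(\pi_t,x_t)$.

\medskip\noindent\textbf{Payoff to algorithm}

\noindent Average accuracy and average compliance are
\[
\bar a=\frac1T\sum_t\E\,a(\pi_t,\delta_t),\qquad \bar\pi=\frac1T\sum_t\E\,\pi_t .
\]
The algorithm maximizes $\bar a$. It \textit{suppresses compliance} if $\bar\pi<\pi_0$.

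Call an algorithm \textit{monotone} if, at every record, $\delta_t$ is nondecreasing in $x_t$, or equivalently in $s_t$. When $T=1$, a monotone algorithm has $c_1\ge0$ and cannot suppress compliance. Let $V$ be the supremum of $\bar a$ over all algorithms, and let $V^+\le V$ be the supremum over monotone ones.

Our benchmark is the Bayes rule for sincere behavior, $\delta^*=\one\{s(\pi_0,x)\ge1/2\}$. Let $a^*=a(\pi_0,\delta^*)$, $p^*=p(\pi_0,\delta^*)>0$ and $\Delta^*=\Delta_{\delta^*}>0$, and set
\[
m=p(1,\delta^*)+p(0,\delta^*)-1,\qquad I=\int\ell_{\pi_0}^2f_{\pi_0}.
\]
Thus $m$ is the true positive rate of $\delta^*$ minus its true negative rate, which is the marginal effect of prevalence on its accuracy. The number $I$ is the Fisher information that one signal carries about prevalence. For normal signals with a common variance, $m<0$ exactly when $\pi_0<1/2$, however precise the signals are.

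\begin{definition}\label{ratchet}
The \emph{ratchet} is the monotone algorithm that sets $d_t=1$ if and only if
\[
s(\pi_0,x_t)\ \ge\ \frac12-\frac{mhr}{2}\sum_{k<t}\ell_{\pi_0}(x_k).
\]
\end{definition}

\noindent When $m<0$, each above-average score raises the bar in every later period.

To compare a rule with $\delta^*$, define
\[
\varepsilon(\delta)=\int(\delta-\delta^*)f_{\pi_0},\qquad e(\delta)=\int|\delta-\delta^*|f_{\pi_0},\qquad \rho(\delta)=a^*-a(\pi_0,\delta).
\]
For $z\in\mathbf R$, let $\delta^z=\one\{s(\pi_0,x)\ge(1-z)/2\}$ and $\psi(z)=\sup_\delta[z\varepsilon(\delta)-\rho(\delta)]$. Throughout, $C$ and $\kappa$ are positive constants that may change from line to line.

\begin{observation}\label{obs}
With constants depending only on $H,f_0,f_1$, for all $\pi,\delta,z,z'$,
\begin{gather}
\varepsilon^2\le e^2\le C\rho,\qquad \Delta_\delta=\Delta^*+O(e),\qquad p(\pi,\delta)=p^*+\varepsilon+(\pi-\pi_0)\Delta_\delta,\label{pexp}\\
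a(\pi,\delta)=a^*-\rho+(\pi-\pi_0)(m+O(e)),\label{aexp}\\
a(\pi,\delta)\le a^*+m(\pi-\pi_0)-\rho/2+CL(\pi),\label{abound}\\
z\varepsilon(\delta^{z'})-\rho(\delta^{z'})\ge\psi(z)-C(z-z')^2.\label{near}
\end{gather}
Moreover $0\le\psi(z)\le Cz^2$, $\rho(\delta^z)\le Cz^2$, and $\psi(z)\sim gz^2/4$ as $z\to0$.
\end{observation}

\noindent\textit{Proof}: Write $s=s(\pi_0,x)$. Then $\rho=\int|2s-1|\,|\delta-\delta^*|f_{\pi_0}$. Since $s$ has a bounded density, $\rho\ge2\eta(e-C\eta)$ for every $\eta\ge0$, and $\eta=e/(2C)$ gives the first claim. Both $f_0$ and $f_1$ are at most $Cf_{\pi_0}$, so $p(\beta,\delta)=p(\beta,\delta^*)+O(e)$ for $\beta\in\{0,1\}$. As $p$ and $a$ are affine in $\pi$, this gives (\ref{pexp}) and (\ref{aexp}). Inequality (\ref{abound}) follows from $C|\pi-\pi_0|e\le\rho/2+C'(\pi-\pi_0)^2$ and $(\pi-\pi_0)^2\le CL(\pi)$.

Next, $z\varepsilon-\rho=\int(\delta-\delta^*)(z+2s-1)f_{\pi_0}$, which is maximized by $\delta^z$. Continuity of the score density at $1/2$ gives $\psi(z)\sim g\int_0^{z/2}(z-2y)\,dy=gz^2/4$. The rules $\delta^z$ and $\delta^{z'}$ differ with probability at most $C|z-z'|$, and where they differ, $|z+2s-1|\le|z-z'|$. This proves (\ref{near}). Setting $z'=0$ or $z=0$ in (\ref{near}) gives the remaining bounds. $\Box$

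\medskip
Now fix $H,f_0,f_1$, let $r\to0$, and let $T$ vary with $r$ in any way. Write $R=rT$ for the \textit{total stakes}. A family of algorithms indexed by $r$ is \textit{near-optimal} if $\bar a\ge V^+-o(r)$. This includes the most accurate algorithms both with and without the monotonicity requirement.

\begin{theorem}\label{main}
Let $r\to0$.
\begin{enumerate}
\item[(a)] Suppose $R$ stays bounded. Then $V$, $V^+$ and the accuracy of the ratchet all equal
\[
a^*+r\Big(mh\Delta^*+\tfrac18m^2h^2gI\,R\Big)+o(r),
\]
and every near-optimal family induces
\[
\bar\pi=\pi_0+rh\Big(\Delta^*+\tfrac14mhgI\,R\Big)+o(r).
\]
\item[(b)] Suppose $R\to\infty$ and $m\ne0$. Then every near-optimal family has $m(\bar\pi-\pi_0)/r\to\infty$.
\end{enumerate}
In particular, let $m<0$ and define
\[
\boxed{R^*=\frac{4\Delta^*}{|m|\,h\,g\,I}.}
\]
For small $r$, near-optimal algorithms raise compliance if $\limsup R<R^*$ and suppress it if $\liminf R>R^*$.
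\end{theorem}

\noindent\textit{Proof}: \textbf{Step 1} bounds the incentives that any algorithm can create. \textbf{Steps 2 and 3} use this bound to linearize the problem and solve it. \textbf{Step 4} shows that the ratchet attains the solution, and \textbf{Steps 5 and 6} deduce (a) and (b). In Steps 1--5 we assume $R\le\bar R$, and constants may depend on $\bar R$. Let
\[
N=\sum_t\E\,\rho(\delta_t),\qquad Z=\sum_t\E\,c_t^2,\qquad S_t=\sum_{k<t}\ell_{\pi_k}(x_k),\qquad b=mh .
\]

Since $rd_t+W_{t+1}\in[0,\bar R]$, we have $|c_t|\le\bar R$. So $\pi_t$ stays in a compact subset of $(0,1)$, on which
\[
\pi_t-\pi_0=hc_t+O(c_t^2),\qquad \kappa c_t^2\le L(\pi_t)\le Cc_t^2,\qquad |\ell_{\pi_t}|\le C,\qquad |\ell_{\pi_t}-\ell_{\pi_0}|\le C|c_t|.
\]
The last bound uses $\partial\ell_\pi/\partial\pi=-\ell_\pi^2$. The process $S_t$ is a mean-zero martingale with bounded increments. The Azuma--Hoeffding inequality gives $\Pr[|S_t|>y]\le2\exp(-\kappa y^2/T)$, and hence $\E S_t^2\le CT$ and $\E S_t^4\le CT^2$.

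\medskip\noindent\textbf{Step 1}: We show that, for small $r$, every algorithm satisfies
\begin{equation}\label{Zbound}
Z\le CrR\,(1+N).
\end{equation}
Let $Y_t=r\sum_{k<t}d_k+W_t$, and let $Y=Y_{T+1}\in[0,\bar R]$ be the total reward. Let $\E^0_t$ denote expectation over $(x_t,d_t)$, given $\omega_t$, when the individual complies with probability $\pi_0$ in period $t$. By the definition of $c_t$,
\[
Y_t=\E_tY_{t+1}-L(\pi_t)=\E_t^0Y_{t+1}+(\pi_t-\pi_0)c_t-L(\pi_t)\ge\E^0_tY_{t+1}+\kappa c_t^2,
\]
because $(\pi_t-\pi_0)c_t-L(\pi_t)=\int_0^{c_t}(H(c)-\pi_0)\,dc$.

The relative entropy of the law of $(x_t,d_t)$ under $\pi_0$, with respect to its law under $\pi_t$, is at most that of the corresponding laws of $\beta_t$. This is at most $(\pi_t-\pi_0)^2/(\pi_t(1-\pi_t))\le Cc_t^2$. The Gibbs inequality $\log\E_P\exp(\xi)\ge\E_Q\,\xi-\mathrm{KL}(Q\|P)$ therefore gives, for any $K>0$,
\[
\log\E_t\exp(-KY_{t+1})\ge-K\,\E_t^0Y_{t+1}-Cc_t^2\ge-KY_t+(K\kappa-C)c_t^2 .
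\]
Take $K=C/\kappa$. Then $\exp(-KY_t)$ is a submartingale, so $\exp(-KY_1)\le\E\exp(-KY)$. Since $Y_1=\E Y-\sum_t\E L(\pi_t)$,
\[
K\sum_t\E L(\pi_t)\le\log\E\exp\big(-K(Y-\E Y)\big)\le C\Var(Y).
\]
The last inequality uses $\exp(y)\le1+y+Cy^2$ for $|y|\le K\bar R$. Thus $Z\le C\Var(Y)$.

With $p_t=p(\pi_t,\delta_t)$, write $Y-Rp^*=r\sum_t(d_t-p_t)+r\sum_t(p_t-p^*)$. The first sum is a martingale. Applying Cauchy--Schwarz and (\ref{pexp}) to the second,
\[
\Var(Y)\le2r^2T+2r^2T\sum_t\E(p_t-p^*)^2\le CrR\,(1+N+Z).
\]
For small $r$ the term in $Z$ can be absorbed on the left, which proves (\ref{Zbound}).

\medskip\noindent\textbf{Step 2}: In this step and the next, suppose $N=O(R)$, so that $Z=O(rR)$. Define
\[
X=r\sum_t\E[S_t\,\varepsilon(\delta_t)],
\]
which measures how strongly leniency responds to the record. Substitute the formula for $W_{t+1}$ into the formula for $c_t$ in (\ref{behavior}), sum over $t$, and exchange the order of summation:
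\[
\sum_t\E c_t=r\sum_t\E\Delta_{\delta_t}+\sum_t\E\big[S_t\,(rp_t-L(\pi_t))\big].
\]
By (\ref{pexp}) and $\E S_t=0$, the right side is $R\Delta^*+X$ plus three error terms. These are bounded by
\begin{align*}
Cr\sum_t\E\,e(\delta_t)&\le Cr\sqrt{TN}=O(R\sqrt r),\\
r\sum_t\E\big[|S_t|\,|\pi_t-\pi_0|\big]&\le CrT\sqrt Z=O(R\sqrt r),\\
\sum_t\E\big[|S_t|\,L(\pi_t)\big]&\le Cr^{-3/4}Z+CT^2\exp(-\kappa r^{-1/2})=o(R).
\end{align*}
The third line splits according to whether $|S_t|\le r^{-3/4}$, and uses $T^2\le R\bar R/r^2$.

We also have $\sum_t\E(\pi_t-\pi_0)=h\sum_t\E c_t+O(Z)$. The error terms in (\ref{aexp}) sum to $O(\sqrt{ZN})=o(R)$. Therefore
\begin{align}
T(\bar\pi-\pi_0)&=h(R\Delta^*+X)+o(R),\label{M}\\
T(\bar a-a^*)&=bR\Delta^*+bX-N+o(R).\label{G}
\end{align}

\noindent\textbf{Step 3}: Let $J=gIR^2/8$. We show that for each fixed $z\in\mathbf R$,
\begin{equation}\label{U}
zX-N\le\sum_t\E\,\psi(zrS_t)=z^2J+o(R).
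\end{equation}
The inequality holds term by term, by the definition of $\psi$. For the equality, note that $\int\ell_{\pi_k}^2f_{\pi_k}=\int\ell_{\pi_k}(f_1-f_0)=I+O(|c_k|)$. Hence $\E S_t^2=(t-1)I+O(\sqrt{TZ})=(t-1)I+O(R)$, and
\[
r^2\sum_t\E S_t^2=IR^2/2+O(rR).
\]
By Observation~\ref{obs}, for each $\eta>0$ there is a $C_\eta$ with $|\psi(y)-gy^2/4|\le\eta y^2+C_\eta y^4$ for all $y$. Also $r^4\sum_t\E S_t^4=O(rR^3)$. Letting $r\to0$ and then $\eta\to0$ gives (\ref{U}).

\medskip\noindent\textbf{Step 4}: The ratchet uses the rule $\delta^{z}$ with $z=br\hat S_t$, where $\hat S_t=\sum_{k<t}\ell_{\pi_0}(x_k)$. By Cauchy--Schwarz, $\E(\hat S_t-S_t)^2\le CTZ$. It follows that
\[
N\le Cr^2\sum_t\E\hat S_t^2\le CR^2(1+Z).
\]
Together with (\ref{Zbound}), this gives $Z=O(rR)$ and $N=O(R)$, so Steps 2 and 3 apply. By (\ref{near}),
\[
bX-N\ge\sum_t\E\,\psi(brS_t)-Cr^2\sum_t\E(\hat S_t-S_t)^2\ge b^2J-o(R)-CR^2Z .
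\]
By (\ref{G}) and (\ref{U}), the ratchet therefore has
\begin{equation}\label{value}
T(\bar a-a^*)=bR\Delta^*+b^2J+o(R).
\end{equation}

\noindent\textbf{Step 5}: Take any near-optimal family. The ratchet is monotone, so (\ref{value}) is a lower bound for this family, and in particular $T(\bar a-a^*)\ge-CR$. By (\ref{aexp}) and (\ref{Zbound}),
\[
T(\bar a-a^*)\le-N+C\sqrt{TZ}\le-N+CR\sqrt{1+N}.
\]
So $N\le CR(1+\sqrt{1+N})$. This shows first that $N$ is bounded, and then that $N=O(R)$. Now (\ref{G}) and (\ref{U}) show that the family satisfies (\ref{value}) with equality. Applying this to families within $o(r)$ of $V$ and of $V^+$ proves the accuracy formula.

It also follows that $bX-N=b^2J+o(R)$. Subtracting this from (\ref{U}) at $z=b\pm\eta$ gives $|X-2bJ|\le\eta J+o(R)$ for every fixed $\eta>0$. Since $J=O(R)$,
\begin{equation}\label{XN}
X=2bJ+o(R),\qquad N=b^2J+o(R).
\end{equation}
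Substituting into (\ref{M}) and dividing by $T$ completes the proof of (a).

\medskip\noindent\textbf{Step 6}: Let $R\to\infty$ and fix any $R_0>0$. For small $r$, divide the horizon into blocks of at most two different lengths, each with total stakes in $[R_0,3R_0]$. Run a fresh ratchet in each block. The individual's problem separates across blocks, so (a) gives
\[
\liminf\,(V^+-a^*)/r\ge b\Delta^*+b^2gIR_0/8 .
\]
As $R_0$ is arbitrary and $b\neq0$, we have $(V^+-a^*)/r\to\infty$.

For any algorithm, $W_1\ge0$ implies $\frac1T\sum_t\E L(\pi_t)\le r$. Averaging (\ref{abound}) then yields
\begin{equation}\label{avg}
\bar a\le a^*+m(\bar\pi-\pi_0)-\frac{N}{2T}+Cr,
\end{equation}
with $C$ independent of $r$ and $T$. This proves (b). The final claim follows by passing to subsequences along which $R$ is bounded or diverges. $\Box$

\subsection*{Example of a ratchet that suppresses compliance}

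Take the distributions from the example in \citet{Penn25}: $\gamma_t\sim\mathcal N[\frac34,1]$ and $f_\beta=\mathcal N[\beta,1]$. Then $\pi_0\approx0.227$, and $\delta^*$ rewards signals above $1.727$. Numerically,
\[
h\approx0.301,\quad \Delta^*\approx0.191,\quad p^*\approx0.085,\quad m\approx-0.724,\quad g\approx0.555,\quad I\approx0.937 .
\]
The ratchet rewards the individual when $s(\pi_0,x_t)$ exceeds about $\frac12+0.62\,r\sum_{k<t}(s(\pi_0,x_k)-\pi_0)$. The critical level of total stakes is $R^*\approx6.75$, and to first order
\[
\bar\pi\approx\pi_0+0.058\,r\Big(1-\frac{rT}{6.75}\Big).
\]
A single low-stakes decision raises compliance. Once the stakes add up to about seven standard deviations of one period's cost, optimal classification lowers it.

The distortion needed for this is small. By (\ref{XN}), at $R=R^*$ we have $N\to2(\Delta^*)^2/(gI)\approx0.14$. Cancelling the average incentive to comply thus costs about one seventh of a misclassification over the entire relationship, even as its length $T=R^*/r$ grows without bound. By (\ref{pexp}), the expected fraction of decisions on which the ratchet departs from $\delta^*$ is $O(\sqrt{N/T})=O(\sqrt r)$.

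\subsection*{Long relationships}

Now fix any $r>0$ and let $T\to\infty$. Define
\[
\Gamma(\lambda)=\sup_{\pi\in[0,1],\,\delta}\big[a(\pi,\delta)+\lambda v(\pi,\delta)\big],\qquad V_\infty=\min_{\lambda\ge0}\Gamma(\lambda).
\]
The function $\Gamma$ is continuous and $\Gamma(0)=1$. Rewarding everyone at prevalence $\pi_0$ shows that $\Gamma(\lambda)\ge\pi_0+\lambda r$. So a minimizer $\lambda^*$ exists, and $\hat s=(1-\lambda^*r)/2$ lies in $[\pi_0/2,\,1/2]$. Call a sequence of algorithms \textit{long-run optimal} if $\bar a\to V_\infty$.

\begin{theorem}\label{long}
Fix $r>0$ and let $T\to\infty$.
\begin{enumerate}
\item[(a)] Both $V$ and $V^+$ converge to $V_\infty$.
\item[(b)] Every long-run optimal sequence satisfies $\frac1T\sum_t\Pr\big[d_t\ne\one\{s_t\ge\hat s\}\big]\to0$.
\item[(c)] Suppose $m\ne0$, and let $\pi_\infty(r)$ be any limit point of $\bar\pi$ along a long-run optimal sequence. As $r\to0$,
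\[
\pi_\infty(r)=\pi_0+\sign(m)\sqrt{2hp^*r}+o(\sqrt r).
\]
\item[(d)] If $r\ge\E\max(\gamma_t,0)$, there are monotone algorithms with $\bar a\to1$ and $\bar\pi\to1$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof}: (a) Since $\sum_t\E\,v(\pi_t,\delta_t)=W_1\ge0$, every algorithm has $\bar a\le\Gamma(\lambda^*)=V_\infty$.

For the lower bound, note that for fixed $\pi$,
\begin{equation}\label{lag}
a(\pi,\delta)+\lambda v(\pi,\delta)=1-\pi-\lambda L(\pi)+\int\big(2s(\pi,x)-1+\lambda r\big)\,\delta f_\pi ,
\end{equation}
which is maximized by a positive threshold rule. Let $\mathcal K$ be the convex hull of the points $(a(q,\delta),v(q,\delta))$ with $q\in(0,1)$ and $\delta$ a positive threshold rule. Let $A=\sup\{a:(a,v)\in\mathcal K,\ v>0\}$. Separating $\mathcal K$ from the open quadrant $\{a>A,\ v>0\}$ gives $\mu,\lambda\ge0$, not both zero, with $\mu a+\lambda v\le\mu A$ on $\mathcal K$. Since $(\pi_0,r)\in\mathcal K$, we have $\mu>0$ and may take $\mu=1$. By (\ref{lag}) and continuity in $\pi$, $\Gamma(\lambda)\le A$. Hence $A\ge V_\infty$.

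Fix $\eta>0$. Approximating convex weights by rationals, we obtain a finite list of such pairs $(q_j,\tilde\delta_j)$, with repetitions allowed, whose mean accuracy is $\tilde a\ge V_\infty-\eta$ and whose mean stage payoff is $\tilde v>0$. Let the algorithm cycle through the rules $\tilde\delta_j$. For each $j$ it keeps a running sum of $\ell_{q_j}(x_t)$ over the periods assigned to $j$. Let $\theta$ be the first period at whose end some sum exceeds $T^{2/3}$ in absolute value, with $\theta=T$ if there is none. After period $\theta$ the algorithm never rewards. This algorithm is monotone.

The increments of sum $j$ are bounded and have conditional mean $(\pi_t-q_j)\int\ell_{q_j}^2f_{q_j}$. By optional stopping,
\begin{equation}\label{stop}
\E\sum_{t\le\theta,\ t\text{ assigned to }j}(\pi_t-q_j)=O(T^{2/3}).
\end{equation}
Each $v(\cdot,\tilde\delta_j)$ is concave and so lies below its tangent at $q_j$. Stage payoffs after $\theta$ are at most zero. Thus (\ref{stop}) gives $W_1\le\tilde v\,\E\theta+O(T^{2/3})$.

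The individual could instead comply at the rates $q_j$ through period $\theta$ and behave sincerely afterwards. The sums would then be martingales, and Kolmogorov's inequality would give $\Pr[\theta<T]=O(T^{-1/3})$. So $W_1\ge\tilde vT-O(T^{2/3})$. Comparing the two bounds, $\E\theta\ge T-O(T^{2/3})$ under the individual's best response. Accuracy is affine in prevalence, so (\ref{stop}) now gives $\bar a\ge\tilde a-O(T^{-1/3})$. Since $\eta$ is arbitrary, (a) follows.

\smallskip
(b) By (\ref{lag}),
\[
V_\infty-a(\pi,\delta)-\lambda^*v(\pi,\delta)\ge2\int|s(\pi,x)-\hat s|\;\big|\delta-\one\{s(\pi,x)\ge\hat s\}\big|\,f_\pi .
\]
Evaluated at $(\pi_t,\delta_t)$, the left side has expected time average at most $V_\infty-\bar a$. For any $\eta>0$, the average probability of disagreement is therefore at most
\[
\frac{V_\infty-\bar a}{2\eta}+\sup_{\pi\in(0,1)}\Pr_{x\sim f_\pi}\big[|s(\pi,x)-\hat s|\le\eta\big].
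\]
Because $\hat s\in(0,1)$, for small $\eta$ the last event confines $\log(f_1/f_0)$ to an interval of length $O(\eta)$. Its probability is thus $O(\eta)$, uniformly in $\pi$. Let $T\to\infty$ and then $\eta\to0$.

\smallskip
(c) Fix $\eta\in(0,1)$ and let $q=\pi_0+\sign(m)(1-\eta)\sqrt{2hp^*r}$. For small $r$ we have $v(q,\delta^*)>0$, and so $V_\infty\ge a(q,\delta^*)=a^*+m(q-\pi_0)$. By (\ref{avg}),
\[
m(\pi_\infty-\pi_0)\ge|m|(1-\eta)\sqrt{2hp^*r}-Cr .
\]
For the reverse bound, $\frac1T\sum_t\E L(\pi_t)\le r$ implies $\frac1T\sum_t\E|\pi_t-\pi_0|=O(\sqrt r)$. Since $V_\infty\ge a^*$, (\ref{avg}) then gives $\limsup_T N/T=O(\sqrt r)$. By (\ref{pexp}), the average reward probability is at most $p^*+O(r^{1/4})$ in the limit. Jensen's inequality and $W_1\ge0$ give $L(\pi_\infty)\le r(p^*+O(r^{1/4}))$. Hence $|\pi_\infty-\pi_0|\le(1+o(1))\sqrt{2hp^*r}$.

\smallskip
(d) We have $L(1)=\E\max(\gamma_t,0)\le r$. So rewarding everyone at any prevalence $q\in(\pi_0,1)$ gives a positive stage payoff. The construction in (a), applied to this single pair, gives $\bar a\to q$ and $\bar\pi\to q$. Let $q\to1$ slowly with $T$. $\Box$

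\medskip
In our example, repetition reverses the role of the stakes. At $r=5$, \citet{Penn25} finds that the best one-time rule is a negative threshold that cuts compliance to 13\%. Since $\E\max(\gamma_t,0)\approx0.88$, a long relationship at those stakes allows nearly perfect accuracy with nearly full compliance. At small $r$, the best one-time rule raises compliance by about $0.058\,r$, while every long-run optimal algorithm lowers it by about $0.23\sqrt r$.

\subsection*{Stricter audits}

Our monotonicity requirement compares people who have the same record. An auditor could also compare people whose records differ.

\begin{definition}
An algorithm is \emph{monotone across records} if for each $t$ there is a nondecreasing function $\mu_t$ such that $\delta_t(x)=\mu_t(s(\pi_t,x))$ at every record.
\end{definition}

\noindent By Theorem~\ref{long}(b), long-run optimal algorithms agree with a common score threshold on all but a vanishing fraction of decisions. An audit that tolerates a fixed positive fraction of exceptions will therefore not stop them. The remaining case is an audit that tolerates none.

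\begin{proposition}\label{audit}
\begin{enumerate}
\item[(a)] Given $H,f_0,f_1$, there is an $\bar r>0$ such that, for all $r<\bar r$ and all $T$, no algorithm that is monotone across records suppresses compliance.
\item[(b)] There is an environment with $T=2$ and normal signals in which an algorithm that applies one fixed threshold to $s_t$, in both periods and at every record, has $\bar a>0.69$, while every algorithm with $\bar\pi\ge\pi_0$ has $\bar a<0.61$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof}: (a) We show by backward induction that $W_t$ does not depend on the record. If this holds for $W_{t+1}$, then at every record $c_t$ solves
\[
c=r\int\mu_t\big(s(H(c),x)\big)\,(f_1(x)-f_0(x))\,dx ,
\]
and the right side lies in $[0,r]$. Now $\logit s(\pi,x)=\logit\pi+\log(f_1/f_0)$, and the last term has a bounded density under both behaviors. So when $\mu_t$ is a threshold, the integral is Lipschitz in $c\in[0,1]$, uniformly over thresholds. The same bound holds for every nondecreasing $\mu_t$, since it is almost everywhere a mixture of threshold and constant functions. For small $r$ the right side is therefore a contraction, and the solution is unique. Hence $c_t$, $\delta_t$ and $W_t$ are the same at every record, and $c_t\ge0$.

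\smallskip
(b) The construction uses the self-confirming beliefs of \citet{CL93}: the same score threshold can be lenient at one record and harsh at another. Choose $H$ with $H(-1)=0.1$, $H(0)=0.4$ and $H(2)<1/2$. Let $f_\beta=\mathcal N[\sigma\beta,1]$ and $r=1/(\sigma\phi(0))$, where $\phi$ and $\Phi$ are the standard normal density and CDF.

The total variation distance between $f_0$ and $f_1$ is at most $1/r$. So every algorithm has $|c_t|\le2$, and hence $\pi_t<1/2$ and $a(\pi_t,\delta_t)\le1-\pi_t+1/r$. If $\bar\pi\ge0.4$, then $\bar a\le0.6+1/r$, which is below $0.61$ for small $\sigma$.

In period 2, the signal threshold $\tau$ induces the cutoff $c(\tau)=r(\Phi(\tau)-\Phi(\tau-\sigma))$, which tends to $\exp(-\tau^2/2)$ as $\sigma\to0$. This rule rewards exactly when $\logit s_2\ge F(\tau)$, where
\[
F(\tau)=\logit H(c(\tau))+\sigma\tau-\sigma^2/2 .
\]
The limit of $F$ is even and strictly decreasing in $|\tau|$. So for fixed $k>1$ and small $\sigma$, there is a $\tau'\in(k-1,k+1)$ with $F(\tau')=F(-k)>\logit0.4$. Let the algorithm use the signal threshold $-k$ in period 2 if $x_1<0$, and $\tau'$ otherwise. At every record it then rewards exactly when $\logit s_2\ge F(-k)$.

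In what follows, let $\sigma\to0$ and then $k\to\infty$. The two reward probabilities in period 2 tend to $1$ and $0$, and both prevalences tend to $0.4$. The two continuation values differ by $r(1-o(1))$. Their contribution to $c_1$ is
\[
c'=-r(1-o(1))\,(\Phi(0)-\Phi(-\sigma))\to-1 .
\]

For $c\in[c',c'+\frac14]$, consider the period-1 rule that rewards when $\logit s(H(c),x_1)\ge F(-k)$. Its signal threshold is at least $\kappa/\sigma$, so its direct incentive $r\Delta_\delta\ge0$ tends to zero uniformly in $c$. By the intermediate value theorem, some $c$ in this interval satisfies $c=c'+r\Delta_\delta$. Using that rule makes $c_1=c$, so the algorithm applies the same threshold to $s_1$ as to $s_2$.

In period 1, prevalence tends to $0.1$ and accuracy to $0.9$. In period 2, accuracy tends to $\frac12(0.4)+\frac12(0.6)=0.5$. Thus $\bar a\to0.7$ and $\bar\pi\to0.25$. $\Box$

\subsection*{More general algorithms}

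Following \citet{Penn25}, let the algorithm earn $A_1$ for a true positive, $A_0$ for a false negative, $B_0$ for a false positive and $B_1$ for a true negative. Suppose $A_1>A_0$ and $B_1>B_0$, and rescale so that these two differences sum to $2$. Let $s^\circ=(B_1-B_0)/2$. Replace accuracy by expected payoff. Replace the score $1/2$ by $s^\circ$ in the density assumption and in the definitions of $g$, $\delta^*$ and the ratchet. Finally, set
\[
m=A_0-B_1+(A_1-A_0)\,p(1,\delta^*)+(B_1-B_0)\,p(0,\delta^*).
\]

\begin{corollary}
With these substitutions, Theorem~\ref{main} holds as stated. In particular, if $A_0\ge B_1$, then for small $r$ near-optimal algorithms raise compliance, whatever the horizon.
\end{corollary}

\noindent\textit{Proof}: The stage payoff is affine in $\pi$ with slope $m+O(e)$. At $\pi_0$ it equals $\int2(s(\pi_0,x)-s^\circ)\,\delta f_{\pi_0}$ plus a constant. So Observation~\ref{obs} holds, by the same proof, with $\delta^z=\one\{s(\pi_0,x)\ge s^\circ-z/2\}$. The proof of Theorem~\ref{main} uses the objective only through Observation~\ref{obs}. If $A_0\ge B_1$, then $m>0$, and both parts of the theorem give $\bar\pi>\pi_0$. $\Box$

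\medskip\noindent For these objectives, $A_0\ge B_1$ is the condition under which \citet{PP25} exclude negative thresholds in the one-period game. At low stakes, their restriction on the objective continues to protect compliance when the algorithm has a memory.

\section{Conclusion}

An algorithm that classifies a person once can discourage compliance only by rewarding bad signals, which an auditor can see. An algorithm that classifies a person many times can spread the same incentive over many future decisions. Small movements of a threshold near the Bayes rule have a first-order effect on the individual's reward and only a second-order effect on accuracy. This is why a ratchet is cheap, and why each of its decisions looks reasonable.

These results assume commitment, no discounting, costs that are independent over time, and an individual who sees his or her own record. Theorems~\ref{main} and~\ref{long} are asymptotic, and do not identify the exactly optimal algorithm for a given $r$ and $T$. Within these limits, they suggest that an audit should examine what the algorithm is asked to maximize and how today's signal affects later decisions. Checking that each decision favors higher scores is not enough.

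\begin{thebibliography}{99}

\bibitem[Coate and Loury(1993)]{CL93} Coate, S., and G. C. Loury. 1993. Will affirmative-action policies eliminate negative stereotypes? \textit{American Economic Review} 83(5).

\bibitem[Freixas et~al.(1985)]{FGT85} Freixas, X., R. Guesnerie, and J. Tirole. 1985. Planning under incomplete information and the ratchet effect. \textit{Review of Economic Studies} 52(2).

\bibitem[Hardt et~al.(2016)]{Hardt16} Hardt, M., N. Megiddo, C. Papadimitriou, and M. Wootters. 2016. Strategic classification. In \textit{Innovations in Theoretical Computer Science}.

\bibitem[Harris et~al.(2021)]{Harris21} Harris, K., H. Heidari, and Z. S. Wu. 2021. Stateful strategic regression. In \textit{Advances in Neural Information Processing Systems}.

\bibitem[Holmstr\"om and Milgrom(1987)]{HM87} Holmstr\"om, B., and P. Milgrom. 1987. Aggregation and linearity in the provision of intertemporal incentives. \textit{Econometrica} 55(2).

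\bibitem[Huang et~al.(2026)]{Huang26} Huang, Z., L. Alkarmi, and M. Liu. 2026. Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics. arXiv:2602.11439.

\bibitem[Jung et~al.(2020)]{Jung20} Jung, C., S. Kannan, C. Lee, M. M. Pai, A. Roth, and R. Vohra. 2020. Fair prediction with endogenous behavior. In \textit{ACM Conference on Economics and Computation}.

\bibitem[Kim and Perdomo(2023)]{Kim23} Kim, M. P., and J. C. Perdomo. 2023. Making decisions under outcome performativity. In \textit{Innovations in Theoretical Computer Science}.

\bibitem[Kobylanski(2000)]{Kob00} Kobylanski, M. 2000. Backward stochastic differential equations and partial differential equations with quadratic growth. \textit{Annals of Probability} 28(2).

\bibitem[Penn(2025)]{Penn25} Penn, E. M. 2025. Optimal classification with endogenous behavior. arXiv:2504.06127.

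\bibitem[Penn and Patty(2025)]{PP25} Penn, E. M., and J. W. Patty. 2025. Classification in equilibrium: Structure of optimal decision rules. Earlier version, arXiv:2511.08347.

\bibitem[Penn and Patty(2026a)]{PP26a} Penn, E. M., and J. W. Patty. 2026a. Classification in equilibrium: Structure of optimal decision rules. arXiv:2612.00375.

\bibitem[Penn and Patty(2026b)]{PP26b} Penn, E. M., and J. W. Patty. 2026b. Revisiting fairness impossibility with endogenous behavior. arXiv:2604.06378.

\bibitem[Perdomo et~al.(2020)]{Perdomo20} Perdomo, J. C., T. Zrnic, C. Mendler-D\"unner, and M. Hardt. 2020. Performative prediction. In \textit{International Conference on Machine Learning}.

\bibitem[Radner(1981)]{Radner81} Radner, R. 1981. Monitoring cooperative agreements in a repeated principal-agent relationship. \textit{Econometrica} 49(5).

\bibitem[Sugaya and Wolitzky(2023)]{SW23} Sugaya, T., and A. Wolitzky. 2023. Monitoring versus discounting in repeated games. \textit{Econometrica} 91(5).

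\bibitem[Weitzman(1980)]{Weitzman80} Weitzman, M. L. 1980. The ``ratchet principle'' and performance incentives. \textit{Bell Journal of Economics} 11(1).

\end{thebibliography}

\end{document}
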